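# Bridging Two Errors: A Short Proof That Reconstruction Improves Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem behind TimeAlign (Hu et al., 2025) says that, in a Gaussian linear model, regressing on a rank-one reconstruction of the targets is much more accurate than regressing on the targets themselves. We prove it from three one-line identities and standard bounds on Gaussian norms. The proof invokes no perturbation theorem and never estimates a sample covariance or its inverse. It also allows fewer samples and more noise than the original. A separate argument shows that the error shrinks by a factor asymptotic to $\sqrt d$ in dimension $d$ when the noise is small and the sample is large. This corrects an intermediate estimate in the original proof.

## 1 Introduction

Learning a representation of the targets is a common way to remove noise from a prediction problem. Hu et al. (2025, Sec. 4.1 and App. B) justify it for forecasting by comparing two estimators: ordinary least squares, and least squares after reconstructing the targets. Their proof, the only one known to us, meets three obstacles.

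❶ *Several layers of estimates.* It combines three matrix concentration bounds, two chi-square bounds, the Davis–Kahan theorem and a trigonometric calculation.

❷ *An inverse covariance.* Controlling the inverse sample covariance requires $n>6d\log(d/\delta)$ samples at confidence parameter $\delta$.

❸ *A missing interaction.* Its expansion of the target covariance omits the cross term between signal and noise. That term is the leading source of error, and the resulting intermediate bound is false (Sec. 4.2).

These observations raise a question: ***can the two errors be compared directly?***

They can, because both come from the same noise matrix. Least squares absorbs the noise along all $d$ directions spanned by the inputs. The reconstruction is tilted, up to a constant factor, only by the noise along one of them. Our contributions are as follows.

① ***A Short Proof.*** The whole argument is App. A. It consists of three deterministic inequalities and one union bound.

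② ***A Stronger Statement.*** The comparison holds for all $n\ge d$ and up to a constant noise-to-signal ratio, with explicit constants.

③ ***The Exact Gain.*** The same identities give the leading order of both errors. This supplement is not used in the main proof.

Hu et al. also give a mutual-information interpretation of their loss. It is independent of their theorem, and we do not treat it.

## 2 Related Works

### 2.1 Regression on Reconstructed Targets

Regression on the leading singular directions of the targets appears as principal label space transformation (Tai & Lin, 2012) and as low-rank pre-smoothing (Tian et al., 2026). The estimator studied here is the rank-one case. Tian et al. work asymptotically in fixed dimension and already predict a variance ratio of order rank over output dimension.

Reduced-rank regression instead learns the projection from the fitted values (Bunea et al., 2011; Brogat-Motte et al., 2022). We borrow two devices from that literature. One is to project the noise onto the span of the inputs. The other, also used by Hu et al., is to split the error into lost signal and retained noise.

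### 2.2 Eigenvector Perturbation

Bounding an angle through the residual of an eigenvector equation is the classical idea behind the theorems of Davis & Kahan (1970). Nadler (2008) identifies the signal–noise interaction as the leading error of a principal component at small noise. Our angle bound, Eq. 7, is not new: it also follows from Proposition 1 of Cai & Zhang (2018). In the present model it can be read directly off the eigenvector equation, so we need none of these results. What we add is the short direct comparison with the least-squares error.

## 3 Method

### 3.1 Problem Definition

We use the model of Hu et al. in matrix form. Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Fix $n\ge d\ge2$, a nonzero $w\in\mathbb R^d$, and $\sigma>0$.

The input matrix $X\in\mathbb R^{d\times n}$ has independent $\mathcal N(0,1)$ entries. The noise $Z\in\mathbb R^{d\times n}$ is independent of $X$. Its first row is zero, and its other entries are independent $\mathcal N(0,\sigma^2)$. The targets are

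$$
Y=\mathcal M_*X+Z,\qquad \mathcal M_*=e_1w^\top .
$$

Almost surely $X$ has rank $d$, and we set $X^+=X^\top(XX^\top)^{-1}$. A best rank-one reconstruction of $Y$ is $vv^\top Y$, where $v$ is a unit top eigenvector of $YY^\top$. The two estimators and their relative errors are

$$
\mathcal M_1=YX^+,\qquad \mathcal M_2=vv^\top YX^+,\qquad
\varepsilon_k=\frac{\|\mathcal M_k-\mathcal M_*\|_F}{\|\mathcal M_*\|_F}.
$$

Let $\rho=\sigma/|w|$. The theorem of Hu et al. asserts that $\varepsilon_2\ll\varepsilon_1$ with high probability when $\rho\ll\sqrt{d/n}$.

### 3.2 Structure Overview

The proof has four parts. (i) **Projection** bounds $\varepsilon_2$ through the angle between $v$ and $e_1$. (ii) **Reconstruction** bounds that angle by the noise along the signal direction. (iii) **Prediction** bounds $\varepsilon_1$ from below by the noise along all input directions. (iv) **Comparison** uses the fact that these two pieces of noise have $d-1$ and $d(d-1)$ degrees of freedom.

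### 3.3 Gaussian Norms

We use two standard facts. For $\tau>0$, each one-sided inequality below fails with probability at most $e^{-\tau^2/2}$.

- **(G1)** If $g\sim\mathcal N(0,I_m)$, then $\sqrt m-\tau\le|g|\le\sqrt m+\tau$.
- **(G2)** If $G$ is a $k\times m$ matrix of independent $\mathcal N(0,1)$ entries with $k\le m$, then $\|G\|\le\sqrt m+\sqrt k+\tau$, and its smallest singular value is at least $\sqrt m-\sqrt k-\tau$ (Davidson & Szarek, 2001, Theorem II.13).

The main proof uses only the upper bound in (G2), and only up to a constant factor. App. C proves that much, together with (G1).

## 4 Theoretical Analysis

### 4.1 Reconstruction improves generalization

**Theorem 1.** *Let $n\ge d\ge2$, $\rho\le1/10$ and $0<\tau\le\sqrt n/2$. With probability at least $1-5e^{-\tau^2/2}$,*

$$
\frac{\varepsilon_2}{\varepsilon_1}\le\big(\sqrt d+3\tau\big)\left(\frac7d+\frac{3\rho}{\sqrt n}\right). \tag{1}
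$$

*In particular, taking $\tau=\sqrt d/3$, with probability at least $1-5e^{-d/18}$,*

$$
\frac{\varepsilon_2}{\varepsilon_1}\le\frac{14}{\sqrt d}+6\rho\sqrt{\frac dn}. \tag{2}
$$

App. A contains the proof.

**Recovering the Original Theorem.** The hypothesis $\rho\ll\sqrt{d/n}$ forces $\rho\to0$, so Eq. 2 gives $\varepsilon_2\ll\varepsilon_1$ as $d\to\infty$. Growth of $d$ is implicit in the original argument, and Sec. 4.2 shows that it is necessary.

The dependence on the confidence level is also retained. Hu et al. bound $\varepsilon_2$ from above and $\varepsilon_1$ from below, each with stated failure probability $3\delta$. The quotient of their explicit bounds is at least

$$
\rho\sqrt{\frac nd}+\sqrt{\frac{2\log(d/\delta)}{d}}. \tag{3}
$$

Their requirement $n>6d\log(d/\delta)$ makes $\tau=\sqrt{2\log(1/\delta)}$ admissible in Theorem 1, with total failure probability $5\delta$. The right side of Eq. 1 is then at most $7.5\rho+22\sqrt{2\log(d/\delta)/d}$, and hence at most $22$ times Eq. 3. Unlike Eq. 3, it does not grow with $n$.

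### 4.2 The gain is the square root of the dimension

Write $A\simeq B$ if $A/B\to1$ in probability.

**Theorem 2.** *Suppose $\rho\to0$ and $d/n\to0$, with $d\ge2$ fixed or varying. There are independent variables $U\sim\chi^2_{d-1}$ and $V\sim\chi^2_{(d-1)^2}$ such that*

$$
\varepsilon_1\simeq\rho\sqrt{\frac{U+V}{n}},\qquad \varepsilon_2\simeq\rho\sqrt{\frac Un}.
$$

App. B contains the proof. There are three consequences.

**Growing Dimension.** If $d\to\infty$, then $\varepsilon_2/\varepsilon_1\simeq1/\sqrt d$. Thus the term $14/\sqrt d$ in Eq. 2 has the right order.

**Fixed Dimension.** If $d$ is fixed, then $(\varepsilon_2/\varepsilon_1)^2$ converges in law to $U/(U+V)$, a Beta variable in $(0,1)$ with mean $1/d$. So $\mathcal M_2$ is strictly better with probability tending to one. However, the ratio does not tend to zero, no matter how fast the noise vanishes.

**The Original Intermediate Bound.** Hu et al. bound $\varepsilon_2$ by $\rho^2+\rho/\sqrt n$, up to constants and logarithms. Take $n=d^2$ and $\rho=1/d$, which meet their hypotheses for fixed $\delta$ and large $d$. Their bound is then $O(d^{-2}\sqrt{\log d})$, whereas Theorem 2 gives $\varepsilon_2\simeq d^{-3/2}$. Their lower bound on $\varepsilon_1$, of order $\rho\sqrt{d/n}$, is below the true size by a factor of order $\sqrt d$. This is why their final comparison survives.

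## 5 Conclusion

In the linear model behind TimeAlign, reconstruction helps because it pays for the noise along one input direction instead of $d$. Comparing these two amounts of noise proves the generalization theorem in a few lines and under weaker assumptions. The same comparison determines the size of the gain.

## Appendix A: Proof That Reconstruction Improves Generalization

Dividing $Y$ by $|w|$ does not change the relative errors, so assume $|w|=1$ and $\sigma=\rho$. Put

$$
s=X^\top w,\qquad E=ZX^+,\qquad b=v-v_1e_1,\qquad t=|b|=\sqrt{1-v_1^2}.
$$

Then $Y=e_1s^\top+Z$, $\mathcal M_1=\mathcal M_*+E$, and $\varepsilon_1=\|E\|_F$. Since the first row of $Z$ is zero, $v^\top Z=b^\top Z$.

**(i) Projection.** From $\mathcal M_2=vv^\top(e_1w^\top+E)$ we get

$$
\mathcal M_2-\mathcal M_*=(v_1v-e_1)w^\top+v\,b^\top E. \tag{4}
$$

Since $|v_1v-e_1|^2=1-v_1^2=t^2$, the triangle inequality gives

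$$
\varepsilon_2\le t+t\,\varepsilon_1. \tag{5}
$$

**(ii) Reconstruction.** The top eigenvalue $\lambda$ of $YY^\top$ is at least its first diagonal entry $|s|^2$. Setting the first coordinate to zero on both sides of $\lambda v=YY^\top v$ gives

$$
\lambda b=v_1Zs+ZZ^\top b. \tag{6}
$$

Taking norms,

$$
\big(|s|^2-\|Z\|^2\big)\,t\le|Zs|. \tag{7}
$$

**(iii) Prediction.** Let $\Pi=X^+X$, the orthogonal projector onto the $d$-dimensional row space of $X$. Then $Z\Pi=EX$, so

$$
\|Z\Pi\|_F\le\varepsilon_1\|X\|. \tag{8}
$$

**(iv) Comparison.** We have $s\sim\mathcal N(0,I_n)$. Let $q=s/|s|$. Given $X$, the quantities $|Zq|/\rho$ and $\|Z\Pi\|_F/\rho$ are lengths of standard Gaussian vectors of dimensions $d-1$ and $d(d-1)$. Apply (G1) and (G2), recalling that $d\le n$ and $\tau\le\sqrt n/2$. With probability at least $1-5e^{-\tau^2/2}$,

$$
|s|\ge\tfrac12\sqrt n,\qquad \|X\|\le\tfrac52\sqrt n,\qquad \|Z\|\le\tfrac52\rho\sqrt n,
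$$

$$
|Zq|\le\rho\big(\sqrt{d-1}+\tau\big),\qquad \|Z\Pi\|_F\ge\rho\big(\sqrt{d(d-1)}-\tau\big).
$$

Work on this event. Since $\rho\le1/10$, we have $\|Z\|\le|s|/2$, and Eq. 7 gives $t\le\frac43|Zq|/|s|\le\frac83|Zq|/\sqrt n$. By Eqs. 5 and 8,

$$
\frac{\varepsilon_2}{\varepsilon_1}\le\frac{t}{\varepsilon_1}+t
\le\frac{20}{3}\cdot\frac{|Zq|}{\|Z\Pi\|_F}+\frac83\cdot\frac{\rho(\sqrt d+\tau)}{\sqrt n}. \tag{9}
$$

Because $\Pi q=q$, the fraction $|Zq|/\|Z\Pi\|_F$ is at most one. Adding $\rho\tau$ to its numerator and denominator therefore cannot decrease it, and

$$
\frac{|Zq|}{\|Z\Pi\|_F}\le\frac{\sqrt{d-1}+2\tau}{\sqrt{d(d-1)}}\le\frac{\sqrt d+3\tau}{d},
$$

where the last step uses $d-1\ge d/2$. Substituting into Eq. 9 proves Theorem 1. ∎

## Appendix B: Derivation of the Exact Gain

Keep the notation and normalization of App. A, and set

$$
U=|Zq|^2/\rho^2,\qquad V=\|Z(\Pi-qq^\top)\|_F^2/\rho^2 .
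$$

The projectors $qq^\top$ and $\Pi-qq^\top$ depend only on $X$, have orthogonal ranges, and have ranks $1$ and $d-1$. So $U$ and $V$ have the stated joint law, and $\|Z\Pi\|_F^2=\rho^2(U+V)$.

Apply (G2) with $\tau=n^{1/4}$. The largest and smallest singular values of $X$ are both $\simeq\sqrt n$, hence $|s|\simeq\sqrt n$. Also $\|Z\|=o_P(\sqrt n)$. The identity $EX=Z\Pi$ now gives $\varepsilon_1\simeq\|Z\Pi\|_F/\sqrt n$, which is the first claim.

Next, $\|E\|\le\|Z\|\|X^+\|=o_P(1)$, and Eq. 4 gives $|\varepsilon_2-t|\le t\|E\|$. Thus $\varepsilon_2\simeq t$. Since $Y^\top Y=ss^\top+Z^\top Z$, we have $\lambda\simeq n$. Eq. 6 then yields

$$
|v_1|\,|Zs|=\big|(\lambda I-ZZ^\top)b\big|\simeq nt .
$$

The left side is at most $\|Z\||s|=o_P(n)$, so $t\to0$ and $|v_1|\to1$ in probability. Hence $\varepsilon_2\simeq|Zs|/n\simeq|Zq|/\sqrt n$, which proves Theorem 2. ∎

**Finite-Sample Form.** Suppose the hypotheses of Theorem 1 hold and $n\ge16d$. To the five events of App. A, add the event from (G2) that the smallest singular value of $X$ is at least $\sqrt n/4$. Then $\|E\|\le1$, so Eq. 4 gives $\varepsilon_2\le2t$. Together with Eq. 8, this shows that with probability at least $1-6e^{-\tau^2/2}$,

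$$
\varepsilon_1\ge\frac{2\rho\big(\sqrt{d(d-1)}-\tau\big)}{5\sqrt n},\qquad
\varepsilon_2\le\frac{16\rho\big(\sqrt d+\tau\big)}{3\sqrt n}.
$$

These replace the two intermediate estimates of Hu et al.

## Appendix C: Details on Gaussian Norms

Both arguments below are standard. For the second, see Vershynin (2012).

**Vectors.** For $\theta<1/2$ we have $\mathbb Ee^{\theta|g|^2}=(1-2\theta)^{-m/2}$. Let $a=1\pm\tau/\sqrt m$. The lower tail is trivial if $a\le0$. Otherwise, Markov's inequality with $\theta=(1-a^{-2})/2$ bounds the corresponding tail by

$$
a^me^{-m(a^2-1)/2}\le e^{-m(a-1)^2/2}=e^{-\tau^2/2},
$$

using $a\le e^{a-1}$. This is (G1).

**Matrices.** By comparing volumes, a maximal $\frac12$-separated subset $N$ of the unit sphere in $\mathbb R^k$ has at most $5^k$ points. By maximality, $\|G\|\le\max_{u\in N}|G^\top u|+\frac12\|G\|$. Hence (G1) gives $\|G\|\le2(\sqrt m+2\sqrt k+\tau)$, except with probability

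$$
5^ke^{-(2\sqrt k+\tau)^2/2}\le e^{-\tau^2/2}.
$$

Using this in place of (G2) changes $\frac52$ to $7$ in App. A. It proves Theorem 1 with no cited result, under $\rho\le1/28$ and with $19/d$ in place of $7/d$ in Eq. 1.
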